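# Constructing every facet of the cut polytope from $K_5$

Claude

*Autonomous unpublished manuscript*

Barahona and Mahjoub described operations that turn facet-defining inequalities of cut polytopes into new ones. We take two of them, switching and replacing a node by a triangle, and add two more, joining inequalities along an edge and identifying nodes. We prove that these four produce every facet-defining inequality of every cut polytope from the single inequality of $K_5$. Each inequality met on the way defines a facet of the cut polytope of its own support graph; nodes are identified only when this remains true. For an inequality on $n$ nodes, $\lceil\log_2 n\rceil+1$ rounds of triangle replacements suffice, and the clique inequality with $n$ odd needs at least $\log_3(n/5)$. When the coefficients of a facet are integers counted in unary, the size of its shortest construction is polynomially related to the size of the shortest extended Frege proof of its validity. We also show that recognizing facets with coefficients $\pm1$ is $D^p$-complete.

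*Key words:* Max cut problem, facets of polyhedra, Hajós construction, proof complexity.

## 1. Introduction and notation

Graphs are finite and simple throughout. For $G=(V,E)$, the cut polytope $P_C(G)\subseteq\mathbb R^E$ has the incidence vectors of the cuts of $G$ as its vertices. It has full dimension.

Barahona and Mahjoub [4] proved that the edge and cycle inequalities describe $P_C(G)$ precisely when $G$ has no $K_5$ minor. They also gave methods that make new facets out of old ones: splitting a node and its inverse, replacing a node by a triangle, and switching. Our aim is to decide whether methods of this kind can produce all facets.

Many families of facets and many lifting procedures have been found since; see [8, 10]. For small graphs, complete lists have been computed [9]. General procedures such as those of Chvátal [5] and of Sherali and Adams [17] reach every valid inequality, but their intermediate inequalities need not define facets. Karp and Papadimitriou [13] showed that no complete description has short certificates unless NP = coNP. This leaves room for a fixed set of rules leading from facets to facets and reaching them all. We know of no earlier such set.

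We shall show that four rules and one starting inequality are enough (Theorem 2.5). The main observation is that replacing a node by a triangle eliminates a majority gate. Section 3 proves any valid inequality with the help of such gates. Sections 4 and 5 remove the gates while passing only through facets. Section 6 treats the length of the constructions, for which we claim no polynomial bound.

Our model is the theorem of Hajós [11], which builds the graphs that are not $k$-colorable from $K_{k+1}$. There one cannot always pass only through critical graphs [12]. Pitassi and Urquhart [16] proved that Hajós' calculus is polynomially equivalent to extended Frege systems, and Section 6 is the analogue of their result. Section 3 was suggested by the known fact that finite median metric spaces embed in $\ell_1$; see [1].

Each node carries a variable with values $\pm1$, denoted by the same letter. A *literal* is a node or its negative. The cut between the two signs has $x(uv)=(1-uv)/2$, so the slack $\alpha-a^{\mathrm T}x$ of an inequality can be written

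$$p=c+\sum w_{uv}\,uv. \tag{1.1}$$

We call such a polynomial, with rational coefficients, a *form*. Its *edges* are the pairs with $w_{uv}\ne0$, and they make up its *support*. We put $\|p\|=\sum|w_{uv}|$. A form is unchanged when all signs are reversed. It is *valid* if it is nonnegative at every assignment. A *root* is an assignment at which it vanishes.

A nonconstant valid form $p$ is a *facet* if every form that has only edges of $p$, and vanishes at all roots of $p$, is a multiple of $p$. This says that the inequality defines a facet of the cut polytope of its support. Every facet-defining inequality of any $P_C(G)$, scaled to be rational, is a facet in this sense.

For literals $a,b,c,d,e$, not necessarily distinct, set

$$T(a,b,c)=\tfrac12\big((a+b+c)^2-1\big),\qquad K(a,b,c,d,e)=\tfrac12\big((a+b+c+d+e)^2-1\big). \tag{1.2}$$

Thus $T$ is $1$ plus the three pairwise products, and $K$ is $2$ plus the ten pairwise products. On distinct nodes they represent $x(E(K_3))\le2$ and $x(E(K_5))\le6$, which are facets [4, Theorem 2.1].

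All forms (1.2) are called *basic*. They are valid, and $T(a,b,c)=K(a,b,c,d,-d)$. We write $p\preceq q$ if $q-p$ is a nonnegative rational combination of basic forms.

We shall often use the following remark.

**Remark 1.3.** If $uv$ is an edge of a facet with more than one edge, then $(u,v)$ takes all four values on the roots. Otherwise $1+uv$ or $1-uv$ would vanish at every root.

## 2. Construction of facets

*Switching* replaces a node by its negative, and it preserves facets [4, Theorem 2.8]. We now give two more operations that always preserve facets. Neither is new. The first comes from the composition of cut polytopes along small cliques [2]. The second is, up to switching, the case of [4, Theorem 2.7] in which the node has three edges of equal weight. We include the short proofs.

**Theorem 2.1** (Join). *Let $p$ and $q$ be facets, each with more than one edge, that have exactly two nodes $u,v$ in common. If $uv$ has opposite nonzero coefficients in $p$ and $q$, then $p+q$ is a facet.*

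**Proof.** Let $h$ have only edges of $p+q$ and vanish at its roots. Write $h=h_1+h_2$, where $h_1$ has only edges of $p$ and $h_2$ has only edges of $q$. Neither has the edge $uv$.

By Remark 1.3, each root of $p$ agrees on $(u,v)$ with a root of $q$, and conversely. Every such pair is a root of $p+q$. Hence on the roots of $p$ the value of $h_1$ depends only on $(u,v)$, and so equals $\alpha+\beta uv$ for some $\alpha,\beta$. On the roots of $q$ we then have $h_2=-\alpha-\beta uv$. Therefore

$$h_1-\alpha-\beta uv=\lambda p,\qquad h_2+\alpha+\beta uv=\mu q.$$

The coefficients of $uv$ give $\lambda=\mu$. □

The next operation involves the form

$$\begin{aligned}\pi(v;a,b,c)&=T(a,b,-v)+T(b,c,-v)+T(c,a,-v)\\&=3+ab+bc+ca-2v(a+b+c).\end{aligned}\tag{2.2}$$

It vanishes if $v$ is the majority value of $a,b,c$, and is at least $4$ otherwise.

**Theorem 2.3** (Replacing a node by a triangle). *Let $p=q-2Mv(a_1+a_2+a_3)$ be a facet, where $M>0$, the node $v$ does not occur in $q$, and $a_1,a_2,a_3$ are literals of three distinct other nodes. With new nodes $v_1,v_2,v_3$, the form*

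$$p'=q-2M(v_1a_1+v_2a_2+v_3a_3)+M(3-v_1v_2-v_2v_3-v_3v_1)$$

*is a facet.*

**Proof.** Expansion gives

$$p'+M\pi(v;v_1,v_2,v_3)=p+2M\sum_{i=1}^3T(v,a_i,-v_i).\tag{2.4}$$

Taking for $v$ the majority of $v_1,v_2,v_3$ shows that $p'$ is valid.

Every root of $p$ gives a root of $p'$ with $v_1=v_2=v_3=v$. For each $i$, Remark 1.3 provides a root of $p$ with $a_i=-v$. It gives a second root of $p'$, in which $v_i$ alone equals $-v$.

Let $h$ have only edges of $p'$ and vanish at its roots. Setting $v_1=v_2=v_3=v$ turns $h$ into some $\lambda p$. Thus $h-\lambda p'$ is a form in $v_1,v_2,v_3$ alone. It vanishes at all values of these nodes, so it is zero. □

A *round* applies Theorem 2.3 to any number of pairwise nonadjacent nodes.

A *collapse* of a form is obtained by substituting literals for its nodes, that is, by switching and identifying nodes; cf. [8]. Collapsing preserves validity, and a collapse of a collapse is a collapse. A collapse of a facet need not be a facet.

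A *construction* is a finite sequence of forms. Each is the form $K$ on five distinct nodes, or arises from earlier ones by one of these steps:

(a) switching, renaming nodes, or multiplying by a positive rational;

(b) a join;

(c) a round of triangle replacements;

(d) a collapse whose result is a facet.

Every member of a construction is a facet, and we call it *constructible*. The *depth* of $K$ is zero. A round adds one to the depth, a join has the larger depth of its two parts, and the other steps leave it unchanged.

Steps (b) and (d) extend operations of [4]. Subdividing an edge is a join with a cycle inequality, and contracting an edge is a collapse. Splitting a node $v$ amounts to subdividing some edges at $v$ and identifying the new nodes.

Our main result is the following. Its proof is completed in Section 5.

**Theorem 2.5.** (i) *Every facet on $n$ nodes is constructible with depth at most $\lceil\log_2n\rceil+1$. In particular, every facet-defining inequality of every cut polytope is constructible, up to a positive multiple.*

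(ii) *A form is valid if and only if it is a collapse of a constructible facet.*

## 3. Inequalities associated with majority circuits

A *circuit* on a set of input nodes is a sequence of new nodes called *gates*. Each gate $v$ is assigned three literals $a,b,c$ of inputs or earlier gates, and we write $\pi_v=\pi(v;a,b,c)$. Inputs have level zero. The level of a gate is one more than the largest level among its three literals. Any assignment of the inputs extends to one at which all $\pi_v$ vanish.

**Theorem 3.1.** *Let $p$ be a valid form on $n$ nodes. There are a circuit on these nodes, with levels at most $\lceil\log_2n\rceil+1$, and a rational $M>0$, such that*

$$p+M\sum_v\pi_v\succeq0.$$

**Proof.** Fix a node $o$ of $p$, and regard a literal as true when it equals $o$. Write $a\wedge b$ for a gate with literals $a,b,-o$.

A *term* is a set of literals of distinct nodes of $p$ other than $o$. It is *complete* if it has $n-1$ members. Set $y_\emptyset=o$ and $y_{\{t\}}=t$. Split each larger term $C$ into parts $C',C''$ whose sizes differ by at most one, and introduce the gate $y_C=y_{C'}\wedge y_{C''}$. Finally, introduce the gate $y_C\wedge t$ whenever $t\notin C$ and $C\cup\{t\}$ is a term. The levels are as required.

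Let $\mathcal E$ be a linear functional on the forms in all these nodes that is nonnegative on basic forms and zero on every $\pi_v$. We shall prove $\mathcal E(p)\ge0$. By Farkas' lemma, $p$ is then a nonnegative combination of basic forms plus a linear combination of the $\pi_v$, with rational coefficients. As $\pi_v\succeq0$, the theorem follows for large $M$.

Write $a\sqsubseteq b$ if $\mathcal E(T(a,-b,o))=0$. Clearly $a\sqsubseteq a$ and $a\sqsubseteq o$. The relation is transitive, because

$$T(a,-b,o)+T(b,-c,o)=T(a,-c,o)+T(a,-b,c).$$

For a gate $v=a\wedge b$, the functional vanishes on each of the three summands in (2.2). Hence $v\sqsubseteq a$, $v\sqsubseteq b$, and $\mathcal E(T(a,b,-v))=0$. The identity

$$T(t,-a,o)+T(t,-b,o)+T(a,b,-v)=T(t,-v,o)+K(t,o,v,-a,-b)$$

now shows that $t\sqsubseteq a$ and $t\sqsubseteq b$ imply $t\sqsubseteq v$.

So $a\wedge b$ is a greatest lower bound of $a$ and $b$. By induction, $y_C$ is a greatest lower bound of $C$. It follows that

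$$y_C\wedge t\ \sqsubseteq\ y_{C\cup\{t\}}\ \sqsubseteq\ y_C\wedge t.\tag{3.2}$$

Call a linear combination $\ell$ of nodes *null* if $\mathcal E(\ell z)=0$ for every node $z$. The null combinations form a vector space. If $\ell$ is a sum of two or four literals, then both forms $\ell^2/2\pm\ell z$ are basic. In that case $\mathcal E(\ell^2)\le0$ implies that $\ell$ is null.

We use this twice. First, $(a-b)^2=T(a,-b,o)+T(b,-a,o)$, so by (3.2) the difference $(y_C\wedge t)-y_{C\cup\{t\}}$ is null. Second, for $v=y_C\wedge t$ and $v'=y_C\wedge(-t)$, expansion gives

$$\pi_v+\pi_{v'}=(v+v'-y_C+o)^2+2T(-v,v',t),$$

so $v+v'-y_C+o$ is null.

Put $e_C=(y_C+o)/2$. We have shown that $e_C-e_{C\cup\{t\}}-e_{C\cup\{-t\}}$ is null. Hence, modulo null combinations,

$$e_C\equiv\sum_{D\supseteq C}e_D,\tag{3.3}$$

where $D$ ranges over complete terms.

For a complete term $D$ and a node $u$ of $p$, let $u(D)$ be the value of $u$ when $o$ and all members of $D$ equal $1$. Set

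$$\mu_D=\mathcal E(e_Do)=\mathcal E(T(y_D,o,o))/4\ge0.$$

For $t\in D$, the relation $y_D\sqsubseteq t$ says that $\mathcal E(e_Dt)=\mu_D$. Thus $\mathcal E(e_Du)=\mu_Du(D)$ for every node $u$ of $p$.

Since $o=e_\emptyset$, and $u=2e_{\{u\}}-e_\emptyset$ for $u\ne o$, relation (3.3) gives $u\equiv\sum_Du(D)e_D$. Consequently, for any nodes $u,u'$ of $p$, equal or not,

$$\mathcal E(uu')=\sum_D\mu_D\,u(D)\,u'(D).$$

Therefore $\mathcal E(p)$ is a nonnegative combination of values of $p$. □

## 4. Facets associated with valid inequalities

The form in Theorem 3.1 is in general not a facet. In this section we show how to represent such forms by facets.

We need two auxiliary facets. For $k\ge3$ let

$$H(s_1,\dots,s_k)=k-2-s_1s_2-\dots-s_{k-1}s_k+s_ks_1=\sum_{i=2}^{k-1}T(s_1,-s_i,s_{i+1}).\tag{4.1}$$

This is a cycle inequality. It is an iterated join of triangles, so it is constructible with depth zero. It collapses to $0$ when all its nodes are identified.

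The *link* is

$$L(u,v,y,z)=K(u,v,a,b,c)+K(-a,b,y,z,r),\tag{4.2}$$

where $a,b,c,r$ are new nodes, called *private*. It is a join along $ab$, so it too is constructible with depth zero. Its edge coefficients are $\pm1$. Apart from $+uv$ and $+yz$, each of its nonconstant terms contains a private node.

**Lemma 4.3.** (i) *The substitution $a=y$, $b=-y$, $c=-u$, $r=-z$ turns $L$ into $0$. In particular, every value of $(u,v,y,z)$ extends to a root.*

(ii) *Let $h$ have only edges of $L$, and suppose that its value at a root of $L$ depends only on $(u,v,y,z)$. Then $h$ is a linear combination of $L$, $1$, $uv$ and $yz$.*

**Proof.** Part (i) is immediate from (1.2).

For (ii), call the value $\varphi(u,v,y,z)$. Fix $b$ and put $a=-b$. The first summand of (4.2) then has a root for every $(u,v)$. The second has a root for every $(y,z)\ne(b,b)$. These roots can be combined freely, and each edge of $h$ belongs to one of the two summands. So, for $(y,z)\ne(b,b)$, the difference

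$$\varphi(u,v,y,z)-\varphi(u,v,1,-1)$$

does not depend on $(u,v)$.

Using both values of $b$, we see that $\varphi$ is a function of $(u,v)$ plus a function of $(y,z)$. It is unchanged when all signs are reversed, so $\varphi=\alpha+\beta uv+\gamma yz$. Then $h-\varphi$ vanishes at the roots of the facet $L$ and is a multiple of it. □

Say that a form is *attained at depth $d$* if it is a collapse of a facet that is constructible with depth at most $d$. Basic forms are attained at depth zero. A facet attained at depth $d$ is constructible with depth at most $d$, by step (d).

**Theorem 4.4** (Sums). *The forms attained at depth $d$ are closed under nonnegative rational combinations. In particular, if $q$ is attained at depth $d$ and $q\preceq q'$, then so is $q'$.*

**Proof.** A facet with one edge is a multiple of a basic form. So every attained form is a collapse of a constructible facet with more than one edge.

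By scaling and repeating summands, write the combination as $\varepsilon(q_1+\dots+q_N)$ with $N\ge2$. Here each $q_j$ is a collapse of such a facet $p_j$, and $p_j$ has a term $-u_jv_j$ for suitable literals $u_j,v_j$. Take the $p_j$ on disjoint node sets.

With new nodes $y_j,z_j$, join $p_j$ to $L(u_j,v_j,y_j,z_j)$ along $u_jv_j$. Join the results one at a time to $H(y_1,z_1,\dots,y_N,z_N)$, along the edges $y_jz_j$. This constructs the facet

$$H+\sum_j\big(p_j+L(u_j,v_j,y_j,z_j)\big)$$

with depth at most $d$. Multiply it by $\varepsilon$. Collapsing the links and $H$ to $0$, and each $p_j$ to $q_j$, gives the required combination. □

**Theorem 4.5** (Turning a valid form into a facet). *Let $q$ be a valid form that has a root. Let $f$ be a form on the same nodes, and suppose that no nonzero form having only edges of $f$ vanishes at all roots of $q$. (This holds for $f=0$.) Then there is a facet $R\succeq q$ that collapses to $q$ and has the same coefficient as $f$ on every edge of $f$.*

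*If the edge coefficients of $q-f$ are integer multiples of $\varepsilon>0$, then $R$ can be chosen with $O(1+\|q-f\|/\varepsilon)$ further edges, all with coefficient $\pm\varepsilon$.*

**Proof.** Write $q-f$ as a constant plus a nonempty list of terms $-\varepsilon uv$, where $u,v$ are literals of distinct nodes. Repetitions are allowed. If $q-f$ is constant, use two terms that cancel.

For each listed term, add $\varepsilon K(u,v,a,b,c)$ to $q$, with three new nodes. This cancels the term and leaves nine others. The result can be written

$$q_1=f+\text{constant}-\varepsilon\sum_{j=1}^Nu_jv_j,\qquad N\ge9.$$

The form $K(u,v,a,b,c)$ vanishes when two of $a,b,c$ are set to $-u$ and $-v$, whatever the third. Hence $q_1$ collapses to $q$, and every root of $q$ extends to a root of $q_1$. Moreover, each product $u_jv_j$ takes both values on the roots of $q_1$, because any one of $a,b,c$ may be the free node.

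With new nodes $y_j,z_j$, put $L_j=L(u_j,v_j,y_j,z_j)$ and $H=H(y_1,z_1,\dots,y_N,z_N)$. Define

$$R=q_1+\varepsilon\Big(H+\sum_jL_j\Big).$$

All terms $u_jv_j$ and $y_jz_j$ cancel. We have $R\succeq q$, the form $R$ collapses to $q$, and its edges are as stated. Its roots are the common roots of $q_1$, $H$ and the $L_j$. By Lemma 4.3(i), any root of $q_1$ together with any root of $H$ extends to a root of $R$.

It remains to prove that $R$ is a facet. Let $h$ have only edges of $R$ and vanish at its roots. Write

$$h=h_f+h_H+\sum_jh_j,$$

according to whether an edge comes from $f$, from $H$ or from $L_j$.

Every value of $(u_j,v_j)$ occurs at a root of $q_1$, and every value of $(y_j,z_j)$ occurs at a root of $H$. So two roots of $L_j$ that agree on these four nodes extend to roots of $R$ that differ only at the private nodes of $L_j$. The form $h_j$ therefore has the same value at both. By Lemma 4.3(ii),

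$$h_j=\lambda_j(L_j-u_jv_j-y_jz_j)+\text{constant}.$$

Now fix a root of $q_1$ and vary the root of $H$. We find that $h_H-\sum_j\lambda_jy_jz_j$ is constant on the roots of $H$. As $H$ is a facet, this form equals $\lambda H$ plus a constant. In particular, $\lambda_j=\lambda$ for all $j$.

Thus $h-(\lambda/\varepsilon)R$ has only edges of $f$. It vanishes at all roots of $q$, so it is zero. □

Recall that $D^p$ consists of the intersections of a language in NP with a language in coNP. Papadimitriou and Yannakakis [15] introduced this class to study facet recognition. They proved that deciding whether the clique number of a graph equals a given $k$ is $D^p$-complete.

**Corollary 4.6.** *Given a graph $G$ and an inequality with all edge coefficients $\pm1$, it is $D^p$-complete to decide whether the inequality defines a facet of $P_C(G)$.*

**Proof.** Validity is in coNP. The existence of $|E|$ affinely independent cuts satisfying the inequality with equality is in NP.

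For hardness, take a graph $G'$ with clique number $\omega$. With a new node $o$, put $\zeta_u=(1+uo)/2$ and

$$q=4\Big(k-\sum_u\zeta_u+\sum_{uv\notin E(G')}\zeta_u\zeta_v\Big).$$

This is an integer form with minimum $4(k-\omega)$.

The definition of $R$ in Theorem 4.5, with $f=0$ and $\varepsilon=1$, makes sense for any integer form. Here it takes polynomial time, and $\min R=\min q$. So $R$ is a facet if and only if $k=\omega$. □

## 5. Elimination of gates

The three literals of a gate may be dependent on the roots of a form. They may, for instance, always agree. Theorem 4.5 then does not allow us to prescribe a triangle on them. The next lemma removes this difficulty.

**Lemma 5.1.** *Let $a,b,c$ be literals and $v$ a further node. There is a sum $\Gamma$ of basic forms in $a,b,c$ and some new nodes, three of which are $a^*,b^*,c^*$, such that:*

(i) *a substitution of literals for the new nodes turns $\Gamma$ into $0$;*

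(ii) *for every value of $(a,b,c)$, the triple $(a^*,b^*,c^*)$ takes all four of its values, up to a common sign, on the roots of $\Gamma$;*

(iii) $\pi(v;a,b,c)\preceq3^6\big(\Gamma+\pi(v;a^*,b^*,c^*)\big)$.

**Proof.** We first replace $a$ by a new node $a'$. With new nodes $r,r'$, set

$$\Gamma_1=K(a,b,-a',-c,r)+K(a,c,-a',-b,r').$$

The substitution $a'=a$, $r=c$, $r'=b$ turns $\Gamma_1$ into $0$. If $b=c$, then $\Gamma_1$ also vanishes for arbitrary $a'$, with $r=r'=a'$. So the replaced entry may always keep its value, and it may change when the other two agree.

Expansion gives

$$\begin{aligned}&K(a,b,-a',-c,r)+T(a',b,-v)+T(b,c,-v)\\&\qquad=T(a,b,-v)+T(r,b,-v)+K(a,-a',-c,r,v).\end{aligned}$$

Add the same identity with $b$ and $c$ exchanged and $r'$ in place of $r$. By (2.2),

$$\pi(v;a,b,c)\preceq\Gamma_1+3\pi(v;a',b,c).$$

Make six such replacements, going twice through the three positions of the triple. Let $\Gamma$ be the sum of the six forms and $(a^*,b^*,c^*)$ the final triple. Then (i) and (iii) hold. For (ii), use the first pass to make the three entries equal. In the second pass change any one of them, or none. □

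**Theorem 5.2.** *Let $q$ be a valid form that has a root, and let $M>0$ be rational. Let $v_1,\dots,v_k$ be nodes that occur neither in $q$ nor among the literals $a_i,b_i,c_i$. If*

$$q+M\sum_i\pi(v_i;a_i,b_i,c_i)$$

*is attained at depth $d$, then $q$ is attained at depth $d+1$.*

**Proof.** Take forms $\Gamma_i$ from Lemma 5.1, with disjoint sets of new nodes. Put $M'=3^6M$ and

$$q^*=q+M'\sum_i\Gamma_i,\qquad f=-M'\sum_i(a_i^*b_i^*+b_i^*c_i^*+c_i^*a_i^*).$$

Consider the roots of $q^*$ extending one fixed root of $q$. On them the starred triples independently take all their values, each up to sign. Hence a form with only edges of $f$ that vanishes at these roots is zero. Theorem 4.5 gives a facet $R\succeq q^*$ that collapses to $q^*$, and therefore to $q$.

Define

$$Y=R+M'\sum_i\pi(v_i;a_i^*,b_i^*,c_i^*).$$

The starred triangles cancel. The terms of $Y$ that contain $v_i$ are $-2M'v_i(a_i^*+b_i^*+c_i^*)$.

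We claim that $Y$ is a facet. Its roots are the roots of $R$, with each $v_i$ equal to the majority of its starred triple. If $v$ is the majority of $a,b,c$, then

$$va=\tfrac12(1+ab+ac-bc),$$

and similarly for $vb$ and $vc$. These substitutions define a linear map from the forms on the edges of $Y$ to the forms on the edges of $R$. The map is injective, since $Y$ has no edge of a starred triangle and the matrix with rows $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$ is nonsingular. It sends $Y$ to $R$, and it sends any form vanishing at the roots of $Y$ to a form vanishing at the roots of $R$. As $R$ is a facet, the claim follows.

By Lemma 5.1(iii),

$$Y\succeq q+M\sum_i\pi(v_i;a_i,b_i,c_i).$$

So $Y$ is attained at depth $d$, by Theorem 4.4. Being a facet, it is constructible with depth at most $d$.

Replace $v_1,\dots,v_k$ by triangles in one round. Substituting $a_i^*,b_i^*,c_i^*$ for the nodes of the $i$th triangle collapses the resulting facet to $R$, which collapses to $q$. □

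**Proof of Theorem 2.5.** Let $p$ be a valid form on $n$ nodes that has a root. Take the circuit of Theorem 3.1. Let $p_j$ be $p$ plus $M$ times the sum of the $\pi_v$ over the gates of level at most $j$. Every $p_j$ is valid and has a root.

For the top level $j$, the form $p_j$ is attained at depth zero, by Theorems 3.1 and 4.4. Theorem 5.2 passes from $p_j$ to $p_{j-1}$ at the cost of one round. Hence $p=p_0$ is attained at depth $\lceil\log_2n\rceil+1$. If $p$ is a facet, one last step (d) constructs it. This proves (i).

Any valid form is the sum of a valid form with a root and a nonnegative multiple of $T(a,a,a)=4$. So it is attained, by Theorem 4.4. Conversely, collapses of facets are valid. This proves (ii). □

We next show that the bound on the depth is best possible up to a constant factor. In particular, triangle replacement cannot be omitted from the rules.

**Theorem 5.3.** *For odd $n\ge5$, every construction of the inequality $x(E(K_n))\le(n^2-1)/4$ has depth at least $\log_3(n/5)$.*

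**Proof.** Say that a form has *width at most $k$* if it is a sum of nonnegative functions, each depending on at most $k$ nodes. The form $K$ has width at most $5$, and steps (a), (b), (d) preserve any bound on the width.

For a round, substitute the majority of $v_1,v_2,v_3$ for $v$ in (2.4), for every replaced node. This shows that a bound $k\ge5$ becomes at most $3k$. So a facet of depth $d$ has width at most $5\cdot3^d$.

The clique inequality is a positive multiple of $p=(s_1+\dots+s_n)^2-1$. For $j\le n-1$, give every multilinear monomial of degree $j$ the expected value of a product of $j$ distinct coordinates of a uniformly random vector in $\{\pm1\}^{n-1}$ with sum zero. This defines a linear functional. On functions of any fixed set of at most $n-1$ nodes it is a true expectation, so it is nonnegative on forms of width at most $n-1$. Its value at $p$ is

$$n-\frac{n(n-1)}{n-2}-1<0.$$

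Therefore $5\cdot3^d\ge n$. □

The starting inequality cannot be weakened to a triangle either.

**Theorem 5.4.** *If constructions start from $T$ instead of $K$, they produce exactly the positive rational multiples of the edge and cycle inequalities. Consequently, all facets of $P_C(G)$ can be constructed from $T$ if and only if $G$ has no $K_5$ minor.*

**Proof.** The edge inequalities are collapses of $T$, and the cycle inequalities are switchings of (4.1).

For the converse, let $\mathcal T$ be the cone generated by all forms $T(a,b,c)$. By Barahona's projection theorem [3], a form with edges in a graph belongs to $\mathcal T$ exactly when it is a nonnegative combination of the edge and cycle inequalities of that graph. Chordless cycles suffice [4, Theorem 3.3]. A facet in $\mathcal T$ is therefore an edge or cycle inequality.

Steps (a), (b), (d) preserve $\mathcal T$. Suppose that $p\in\mathcal T$ in Theorem 2.3. By (2.4), $p'+M\pi(v;v_1,v_2,v_3)\in\mathcal T$. Its edges lie in the union of two complete graphs, one on the nodes of $p'$ and one on $v,v_1,v_2,v_3$. Every chordless cycle of this union lies in one of the two. Hence

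$$p'+M\pi(v;v_1,v_2,v_3)=f+g,$$

where $f\in\mathcal T$ does not contain $v$, and $g$ is a valid form in $v,v_1,v_2,v_3$.

Substitute the majority for $v$. Then $g$ becomes a nonnegative function of $v_1,v_2,v_3$ that is unchanged when all signs are reversed. It is thus a nonnegative combination of the four forms $T(v_1,\pm v_2,\pm v_3)$. So $p'\in\mathcal T$.

The last assertion now follows from [4, Corollary 3.10]. □

## 6. The length of a construction

The *size* of a construction is the number of bits needed to write its forms and steps. We compare it with *extended resolution*, which is resolution with the right to introduce a new variable for the conjunction of two literals. This system is polynomially equivalent to extended Frege systems [7, 14]. No superpolynomial lower bound is known for it.

Let $p$ be a valid integer form that has a root, and put $m=\|p\|$. Splitting its terms into unit terms $u_iv_i$, we can write

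$$p=2\Big(\sum_{i=1}^mb_i-k\Big),\qquad b_i=\frac{1+u_iv_i}2,$$

with an integer $k$ between $0$ and $m$.

Consider the Boolean circuit that computes the $b_i$, sorts them by insertion with $O(m^2)$ comparators $(a,b)\mapsto(a\vee b,a\wedge b)$, and outputs the conjunction $\omega$ of the $k$ largest. Let $\Phi_p$ consist of the clauses that define its gates and the clause $\neg\omega$. The unsatisfiability of $\Phi_p$ expresses the validity of $p$.

**Theorem 6.1.** *Let $p$ be a valid integer form that has a root, and let $m=\|p\|$.*

(a) *If $\Phi_p$ has an extended resolution refutation of size $S$, then $p$ is a collapse of a facet with a construction of size $(S+m)^{O(1)}$.*

(b) *If $p$ is a collapse of a facet with a construction of size $S$, then $\Phi_p$ has an extended resolution refutation of size $(S+m)^{O(1)}$.*

**Proof.** (a) Take a new node $o$ to stand for truth. Negation is a change of sign, and $a\wedge b$ and $a\vee b$ are the majority gates on $a,b,-o$ and on $a,b,o$. The forms

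$$[a]=(1+ao)/2,\qquad[a\setminus b]=T(a,-b,o)/4$$

are the indicators of "$a$" and of "$a$ and not $b$".

We use the following *local* inequalities, an equation counting as two. Each holds whenever the boundedly many gates involved are evaluated correctly.

$$\begin{gathered}
(1+u_iv_i)/2=[b_i],\qquad[a]+[b]=[a\vee b]+[a\wedge b],\qquad[a]\ge0,\\
[a]-[b]\le[a\setminus b],\qquad[a]-[a\wedge b]\le[a\setminus b],\\
[a\setminus c]\le[a\setminus b]+[b\setminus c],\qquad[(a\vee b)\setminus c]\le[a\setminus c]+[b\setminus c],\\
[a\setminus(a\vee b)]\le0,\qquad[(a\wedge b)\setminus a]\le0,\\
[a\setminus b]\le[a\setminus(b\vee t)]+[a\setminus(b\vee\neg t)].
\end{gathered}$$

We also use $[a\setminus D]\le0$, where $D$ computes a clause that defines a gate.

Add to the slack of a local inequality a large constant times the forms $\pi_v$ of its gates. The result is a collapse of one of finitely many valid forms. Apply Theorem 3.1 once to each of these. It follows that each local inequality has a certificate as in that theorem, with boundedly many further gates and with coefficients from a fixed finite set of rationals.

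We now derive $p\ge0$ by adding polynomially many local inequalities. The comparator equations, together with $[\omega]\le[t]$ for each of the $k$ largest outputs $t$, give $p\ge-2k[\neg\omega]$. So it suffices to derive $[\neg\omega]\le0$.

Let $D_1,\dots,D_N$ be the clauses of the refutation. Regard the extension variables as gates, and compute each clause by a chain of disjunctions. The empty clause $D_N$ is $-o$. As in the usual conversion of Frege proofs to tree form [14], put

$$z_0=\neg\omega,\qquad z_i=z_{i-1}\wedge D_i.$$

Following the chain of conjunctions gives $[z_{i-1}\setminus z_0]\le0$ and $[z_{i-1}\setminus D_j]\le0$ for $j<i$.

We claim that $[z_{i-1}\setminus D_i]\le0$ follows too. This is clear if $D_i$ is $\neg\omega$ or defines a gate. Suppose that $D_i$ is the resolvent of $D_j$ and $D_l$ on $t$, with $t$ in $D_j$. Every literal of $D_j$ is $t$ or belongs to $D_i$. The chains of disjunctions therefore give $[D_j\setminus(D_i\vee t)]\le0$, and likewise $[D_l\setminus(D_i\vee\neg t)]\le0$. Transitivity and the last displayed local inequality prove the claim.

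Thus $[z_{i-1}]\le[z_i]$. Each such derivation uses polynomially many local inequalities and none of the earlier conclusions. Their sum, with $[z_N]\le[D_N]=0$, gives $[\neg\omega]\le0$.

We have obtained $p+M\sum_v\pi_v\succeq0$ with polynomially many gates and basic forms. The number $M$ and all multipliers are polynomially bounded integer multiples of a fixed $\varepsilon$, which we take to be the reciprocal of an integer.

Eliminate the gates as in the proof of Theorem 2.5. In each use of Theorem 5.2, the facet $Y$ is built afresh from $p$ and the remaining $\pi_v$. It has polynomial size by Theorem 4.5. The facet from the preceding round, if any, has an edge of coefficient $\pm\varepsilon$. So Theorem 4.4 needs one copy of it and polynomially many copies of $K$. The total size is polynomial.

(b) We use Cook's theorem [6]; see also [14]. It states that if a universal statement about polynomial-time functions is provable in the theory PV, then its propositional translations have extended resolution proofs of polynomial size.

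Suppose we are given a sequence of steps (a)–(d), a collapse of its last form to $p$, and an assignment satisfying $\Phi_p$. We ignore here the requirement that the forms be facets. The comparators sort and preserve the number of ones, so $p$ is negative at this assignment.

Now go backwards. For a step (a) or (d), apply the substitution. For a join, choose a negative summand. For a round, give each replaced node the majority value of its triangle and use (2.4). Each time we obtain an assignment at which an earlier form is negative. We end at $K$, which is nonnegative at all its $32$ assignments.

This procedure runs in polynomial time. Its correctness is an induction on the number of steps, using only elementary facts about finite sums of rationals, and so it is provable in PV. Substituting the bits of the given construction in the propositional translation yields the refutation. □

**Corollary 6.2.** *The following are equivalent.*

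(i) *Every facet with $m$ edges, all with coefficient $\pm1$, has a construction of size $m^{O(1)}$.*

(ii) *Every tautology has an extended Frege proof of polynomial size.*

**Proof.** By Theorem 6.1(a), (ii) implies (i).

Assume (i), and let $\Psi$ be an unsatisfiable set of clauses. Compute their conjunction $\omega$ by majority gates, and set $f=1-\omega o+\sum_v\pi_v$. This integer form is positive everywhere. By Theorem 4.5, $p=f-\min f$ is a collapse of a facet with polynomially many edges, all with coefficient $\pm1$. By (i) and Theorem 6.1(b), $\Phi_p$ has a refutation of polynomial size.

An assignment satisfying $\Psi$ would give, on evaluating the circuit, a point with $f=0$. At that point $p<0$, so $\Phi_p$ would be satisfied. This implication is provable in PV, so $\Psi$ also has a refutation of polynomial size. □

Thus some facets with coefficients $\pm1$ have only superpolynomial constructions unless NP = coNP. Proving this for any family of them would give a superpolynomial lower bound for extended Frege systems.
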